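\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{\textbf{The Approximation Threshold of Competitive Facility Location with Bounded Market Expansion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the logit-based competitive facility location problem of Le, Mai, Duong and Ha, in which the market grows with the customers' expected utility. Their $(1-1/e)$-approximation requires the captured demand to be concave. We remove this requirement. Let the market expansion function be nondecreasing, and suppose that each customer type spends at least a fraction $r$ of its maximum expenditure before the firm enters. For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm whose expected gain over opening no facility is at least $\rho(r)-\epsilon$ times the optimal gain, where
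\[
\rho(r)=\min\Big\{r,\ 1-\frac{2-r}{e}\Big\}.
\]
We prove that the ratio $\rho(r)+\epsilon$ is NP-hard on this class. The guarantee extends to a larger class, which contains the concave model at $r=1$. We also treat each continuous nondecreasing expansion function $g$ separately. Its best polynomial-time ratio lies between $\sigma/(1+\sigma)$ and $\sigma$, unless $\mathrm{NP}=\mathrm{RP}$, for an explicit parameter $\sigma=\sigma(g)$. Our hard instances put zero weight on the customer-centric term. The main tool is a sharp inequality for sums of independent random variables near a threshold.
\end{abstract}

\section{Introduction}

A firm that opens facilities in a competitive market gains customers in two ways. It takes some from its competitors, and it attracts others who previously bought nothing. \citet{le2024} combine both effects with the multinomial logit (MNL) model in the \emph{maximum capture problem with market expansion} (ME-MCP). The size of the market is a function $g$ of the customers' expected utility, and the objective also rewards that utility directly.

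Their polynomial-time guarantee rests on concavity. Under conditions on $g$ that make the captured demand concave, the objective is monotone and submodular, so the greedy algorithm has ratio $1-1/e$. They also argue that concavity is often unrealistic, because a market may hardly react until enough facilities are open. For that case they give a mixed-integer linear program (MILP), with no polynomial bound on the solution time.

We determine what can be guaranteed in polynomial time without concavity. Our \textbf{contributions} are the following. Ratios refer to the gain over opening no facility, and the hardness results use zero customer-centric weights.

\begin{itemize}
\item \textbf{A guarantee without concavity:} Suppose that $g\le 1$ is nondecreasing and is at least $r$ before the firm enters. We obtain the expected ratio $\rho(r)-\epsilon$, where $\rho(r)=\min\{r,1-(2-r)/e\}$. More generally, this holds when the captured demand is a nondecreasing concave function multiplied by a nondecreasing factor with values in $[r,1]$. The concave model is the case $r=1$, and $\rho(1)=1-1/e$.

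\item \textbf{Matching hardness:} The ratio $\rho(r)+\epsilon$ is NP-hard for a suitable $g$ with values in $[r,1]$. The threshold therefore has two regimes, which meet at $r^*=(e-2)/(e-1)\approx0.418$.

\item \textbf{Individual expansion functions:} For every continuous nondecreasing $g$, we place the threshold between $\sigma/(1+\sigma)$ and $\sigma$. Here $1/\sigma$ is the largest factor by which $e^{-t}g(t)$ can increase. The lower bound is the best possible in terms of $\sigma$.

\item \textbf{A sharp rounding inequality:} We bound what is lost when correlated location decisions are made independent and the reward jumps at a threshold. This inequality replaces submodularity in the analysis.
\end{itemize}

\paragraph{Paper Outline:} Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:form} states the model. Section~\ref{sec:approx} presents the main theorems and the algorithm. Section~\ref{sec:hard} describes the hardness reduction, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

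\paragraph{Notation:} We write $[m]=\{1,\ldots,m\}$ and $a_+=\max\{a,0\}$. The indicator of an event is $\ind{\cdot}$, and logarithms are natural.

\section{Literature Review}\label{sec:lit}

The maximum capture problem under the MNL model goes back to \citet{benati2002}. Exact methods exploit the concavity and submodularity of its objective \citep{ljubic2018,mai2020}, and \citet{dam2022} extend submodularity to generalized extreme value models. These papers keep the market size fixed. Concave demand in gravity models is treated by \citet{aboolian2007}. The closest work is that of \citet{le2024}, from which we take the model and whose $(1-1/e)$ guarantee we extend.

For monotone submodular objectives under a cardinality constraint, the ratio $1-1/e$ is achievable \citep{nemhauser1978} and optimal unless $\mathrm P=\mathrm{NP}$ \citep{feige1998}. Better ratios are known for particular concave rewards. \citet{makarychev2014} obtain them for sums of concave functions of weighted linear forms, by comparing dependent and independent sums. \citet{barman2021} prove matching hardness for unit weights and sublinear concave rewards, and \citet{fahrbach2026} accelerate the algorithm for that setting. All these results require concavity. Our algorithm follows the same pattern of relaxation and independent rounding. The loss in such a rounding is known as the correlation gap \citep{calinescu2007,agrawal2012}.

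General results on non-submodular objectives do not settle our problem. The greedy bound of \citet{bian2017} depends on the submodularity ratio, which a steep $g$ makes arbitrarily small for any $r<1$. Being within a constant factor of a submodular function is also insufficient in the value-oracle model \citep{horel2016}. In our setting one can run the greedy algorithm on the fixed-market problem, which gives the ratio $r(1-1/e)$. We know of no better earlier guarantee in terms of $r$.

Several ideas in our proofs have precedents. The series in the rounding inequality solves a Poisson Stein equation \citep{chen1975}, and a related series appears in the sharing rule of \citet{gairing2009}. The bound $\sigma/(1+\sigma)$ uses a sharing argument in the spirit of \citet{vetta2002}. The reduction builds on the Label Cover constructions of \citet{feige1998} and \citet{barman2021}, with dummy coordinates as in \citet{feigekilian2000}.

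\section{Problem Formulation}\label{sec:form}

There are $m$ candidate locations and $N$ customer types. Location $i$ has attraction $V_{ni}=e^{v_{ni}}>0$ for type $n$, and the competitors have total attraction $U^c_n>0$. Type $n$ has maximum expenditure $q_n\ge0$ and customer-centric weight $\alpha_n\ge0$. If the firm's facilities have total attraction $s$, the demand captured from type $n$ is
\[
D_n(s)=q_n\,g\big(\log(U^c_n+s)\big)\,\frac{s}{U^c_n+s}.
\]
With $V_n(S)=\sum_{i\in S}V_{ni}$ and an integer $C\ge1$, the problem is
\begin{equation}\tag{\sf ME-MCP}
\max_{S\subseteq[m],\ |S|\le C}\Big\{\cF(S)=\sum_{n\in[N]}\Big(D_n(V_n(S))+\alpha_n\log\big(U^c_n+V_n(S)\big)\Big)\Big\}.
\end{equation}

Throughout, $g:[t_0,\infty)\to[0,1]$ is continuous, nondecreasing and not identically zero, and $\log U^c_n\ge t_0$ for all $n$. The data $V_{ni},U^c_n,q_n,\alpha_n$ are rational. For statements about algorithms, we assume that $g(\log z)$ can be evaluated at rational $z$ to any fixed relative accuracy in polynomial time.

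The constant $\cF(\emptyset)=\sum_n\alpha_n\log U^c_n$ may be negative, so we measure a solution by its \emph{gain}
\[
f(S)=\cF(S)-\cF(\emptyset)=\sum_{n\in[N]}f_n(V_n(S)),\qquad f_n(s)=D_n(s)+\alpha_n\log(1+s/U^c_n).
\]
Let $\OPT=\max_{|S|\le C}f(S)$. An algorithm has \emph{ratio} $\rho$ if it always returns a feasible set $S$ and $\E f(S)\ge\rho\,\OPT$. When $\cF(\emptyset)\ge0$, this implies the same ratio for $\cF$. We call a ratio \emph{NP-hard} if a gap problem with a strictly smaller ratio is NP-hard. This excludes deterministic polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$, and randomized ones unless $\mathrm{NP}=\mathrm{RP}$.

\begin{definition}
An instance has \emph{floor} $r\in(0,1]$ if every $D_n$ can be written on $[0,\infty)$ as $D_n=G_nh_n$. Here $h_n$ is concave and nondecreasing with $h_n(0)=0$, and $G_n$ is nondecreasing with values in $[r,1]$.
\end{definition}

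There are two basic examples. First, an instance has floor $r$ whenever $g(\log U^c_n)\ge r$ for all $n$, whatever the shape of $g$. One takes $h_n(s)=q_ns/(U^c_n+s)$. In this case the market can grow by a factor of at most $1/r$.

Second, an instance has floor $1$ when the captured demands are concave. \citet{le2024} derive this property from the following calculation. Let $g$ be twice differentiable and concave on $[0,\infty)$, with $g'(0)\le g(0)$, and let $U^c_n\ge1$. Then $g'\le g$ everywhere. With $z=U^c_n+s$, and $g,g',g''$ evaluated at $\log z$,
\[
z^3D_n''(s)=q_n\big[(z-U^c_n)g''+(3U^c_n-z)g'-2U^c_ng\big]\le2q_nU^c_n(g'-g)\le0 .
\]
Theorem~1 of their December 2024 version is printed with the opposite condition $g(0)\le g'(0)$, although its proof uses $g'(0)\le g(0)$. The printed condition is not sufficient. For $g(t)=1-e^{-t}$ and $q_n=U^c_n=1$, the captured demand $(1-1/z)^2$ is strictly convex for $z<3/2$. We read their result with the condition used in their proof.

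\section{Approximation under General Market Expansion}\label{sec:approx}

\subsection{Approximation Thresholds}

Define
\[
\rho(r)=\min\Big\{r,\ 1-\frac{2-r}{e}\Big\},\qquad r^*=\frac{e-2}{e-1}.
\]
The first term attains the minimum exactly when $r\le r^*$. Our main theorem identifies $\rho(r)$ as the approximation threshold.

\begin{theorem}\label{th:main}
Fix a rational $r\in(0,1]$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] A randomized polynomial-time algorithm has ratio $\rho(r)-\epsilon$ on all instances with floor $r$.
\item[(ii)] There is a function $g:[0,\infty)\to[r,1]$, depending on $r$ and $\epsilon$, for which the ratio $\rho(r)+\epsilon$ is NP-hard on instances with $U^c_n=1$ and $\alpha_n=0$. If $r\le r^*$, one can take the concave function $g(t)=1-(1-r)e^{-\beta t}$ with $\beta$ large.
\end{itemize}
\end{theorem}

Table~\ref{tab} compares this with the fixed-market greedy bound. The improvement is strict for every $r<1$, and it is a factor $e/(e-1)$ for $r\le r^*$. At $r=1$ we recover the ratio of \citet{le2024} up to $\epsilon$.

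\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Floor $r$ & $0.25$ & $r^*$ & $0.5$ & $0.75$ & $1$\\
\midrule
Fixed-market greedy bound $r(1-1/e)$ & $0.158$ & $0.264$ & $0.316$ & $0.474$ & $0.632$\\
Threshold $\rho(r)$ & $0.250$ & $0.418$ & $0.448$ & $0.540$ & $0.632$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios as functions of the floor.}\label{tab}
\end{table}

Theorem~\ref{th:main} describes the worst expansion function with a given floor. A particular function can be much easier if it grows slowly. To measure this, let
\[
\sigma(g)=\inf\Big\{\frac{e^{-t}g(t)}{e^{-t'}g(t')}\ :\ t_0\le t\le t',\ g(t')>0\Big\}\in[g(t_0),1].
\]
For differentiable $g$, we have $\sigma(g)=1$ exactly when $g'\le g$.

\begin{theorem}\label{th:fixed}
Fix $\epsilon>0$.
\begin{itemize}
\item[(i)] For every $g$, the algorithm of Theorem~\ref{th:main} has ratio $\frac{\sigma(g)}{1+\sigma(g)}-\epsilon$.
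\item[(ii)] For every $g$ with $\sigma(g)<1$, the ratio $\sigma(g)+\epsilon$ is NP-hard on instances with this $g$ and $\alpha_n=0$.
\item[(iii)] For every rational $\sigma\in(0,1]$, there is a $g$ with $\sigma(g)=\sigma$ for which the ratio $\frac{\sigma}{1+\sigma}+\epsilon$ is NP-hard on instances with $U^c_n=1$ and $\alpha_n=0$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) determine the threshold of every $g$ within a factor $1+\sigma(g)\le2$. In particular, the condition $g'\le g$ alone gives the ratio $1/2-\epsilon$, with no concavity and no common floor. Since $\sigma(g)=0$ exactly when $g(t_0)=0$, we also obtain a dichotomy.

\begin{corollary}\label{cor}
If $g(t_0)>0$, the ME-MCP with expansion function $g$ has a constant-ratio polynomial-time algorithm. If $g(t_0)=0$, every positive constant ratio is NP-hard on instances with $\alpha_n=0$.
\end{corollary}

The second case includes $g(t)=t/(t+\beta)$ and $g(t)=1-e^{-\beta t}$ on $[0,\infty)$, for $\beta>0$. Both satisfy the printed condition discussed in Section~\ref{sec:form}, so the direction of that inequality is essential.

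\subsection{The Loss from Independent Decisions}

Let $\bY=(Y_1,\ldots,Y_m)$ be a nonnegative random vector with finitely many values and arbitrary dependence. Let $\bX=(X_1,\ldots,X_m)$ have independent coordinates, with $X_i$ distributed as $Y_i$. Write
\[
X=\sum_iX_i,\qquad Y=\sum_iY_i,\qquad c=\frac1{e-2}.
\]
In our application, $Y$ is the attraction that a relaxation promises to a customer, and $X$ is the attraction after rounding.

The difficulty is that $Y$ may reach a level $\tau$ at which the market expands, while $X$ stays just below it. Rounding can also lose value by making the attraction too variable. The next lemma limits the combination of these two losses: high variability is compensated by the chance of reaching $\tau$.

\begin{lemma}\label{lm:key}
Let $h$ be concave and nondecreasing on $[0,\infty)$ with $h(0)=0$, and let $\tau>0$. Then
\[
\E h(X)+c\,\E\big[h(X)\ind{X\ge\tau}\big]\ \ge\ \E\big[h(Y)\ind{Y\ge\tau}\big]+\tfrac12\E\big[h(Y)\ind{Y<\tau}\big].
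\]
\end{lemma}

The constant $c$ cannot be reduced, as the example in Section~\ref{sec:hard} shows. The lemma gives the first of the following two bounds.

\begin{proposition}\label{prop:gap}
Let $\varphi$ be nondecreasing on $[0,\infty)$ with $\varphi(0)=0$.
\begin{itemize}
\item[(i)] If $\varphi=Gh$, with $h$ as in Lemma~\ref{lm:key} and $G$ nondecreasing with values in $[r,1]$, then $\E\varphi(X)\ge\rho(r)\,\E\varphi(Y)$.
\item[(ii)] If $\sigma\in[0,1]$ and $\varphi(s)/s\ge\sigma\varphi(s')/s'$ whenever $0<s\le s'$, then $\E\varphi(X)\ge\frac{\sigma}{1+\sigma}\E\varphi(Y)$.
\end{itemize}
\end{proposition}

\subsection{The Algorithm}

We use a configuration relaxation. Each customer type chooses its own distribution over sets of locations, subject to common bounds on the marginals:
\begin{align}
\max_{\lambda,\,\bx\ge0}\quad&\sum_{n\in[N]}\sum_{T\subseteq[m]}f_n(V_n(T))\,\lambda_{nT}\label{lp}\tag{\sf LP}\\
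\text{subject to}\quad&\sum_T\lambda_{nT}\le1,\qquad\sum_{T\ni i}\lambda_{nT}\le x_i\qquad\forall n\in[N],\ i\in[m],\nonumber\\
&\sum_{i\in[m]}x_i\le C.\nonumber
\end{align}
It has exponentially many variables, but it can be solved approximately with no bound on the slope of $g$.

\begin{lemma}\label{lm:lp}
For fixed $\delta\in(0,1)$, one can find in polynomial time a feasible solution of \eqref{lp} with $\bx\in[0,1]^m$ and value at least $(1-\delta)\OPT$.
\end{lemma}

\begin{mdframed}
\textbf{[Relax and Round]} Fix a rational $\delta$ with $0<\delta\le\min\{\epsilon,1\}/3$.
\begin{itemize}
\item \textbf{Step 1:} If $C<4/\delta^4$, enumerate the feasible sets and return one with gain at least $(1-\delta)\OPT$.
\item \textbf{Step 2:} Otherwise, compute $(\lambda,\bx)$ by Lemma~\ref{lm:lp}.
\item \textbf{Step 3:} Put each location $i$ in a set $S$ independently with probability $(1-\delta)x_i$. Return $S$ if $|S|\le C$, and $\emptyset$ otherwise.
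\end{itemize}
\end{mdframed}

The procedure does not need $r$, $\sigma(g)$ or the factorization of $D_n$. It therefore achieves the better of the two guarantees on every instance.

\section{Hardness of Approximation}\label{sec:hard}

Two examples explain the two regimes of $\rho(r)$. In both, $g$ rises steeply from $r$ to $1$ when the firm's attraction reaches $\tau$.

In the first, many small attractions sum to $\tau$ with probability slightly below one, and are all zero otherwise. Their independent sum concentrates just below $\tau$. Only a fraction close to $r$ of the value survives.

In the second, $\tau$ is large. Exactly one of many locations has attraction slightly below $\tau$, and small attractions as in the first example fill the remaining gap. After the coordinates are made independent, the number of large attractions is approximately Poisson with mean one, and two are needed to reach $\tau$. The surviving fraction tends to $r/e+(1-2/e)$. With $h(s)=\min\{s/\tau,1\}$, the two sides of Lemma~\ref{lm:key} tend to $(1-1/e)+c(1-2/e)$ and $1$, which are equal.

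The next proposition turns such examples into hard instances. In it, $Z$ is the total of the small attractions and $w$ is the large attraction.

\begin{proposition}\label{prop:hard}
Fix $g$ and a rational $U\ge e^{t_0}$, and let $\varphi(s)=g(\log(U+s))\,s/(U+s)$. Let $Z\ge0$ take finitely many rational values with rational probabilities. Let $w\ge0$ and $s_0>\E Z$ be rational. Put $v_1=\E\varphi(Z+w)$ and
\[
v_0=\begin{cases}
\varphi(s_0)&\text{if }w=0,\\[1mm]
\varphi(s_0)+\max\Big\{1-e^{-1/2},\ 1-\dfrac{2-\varphi(s_0+w)}{e}\Big\}&\text{if }w>0.
\end{cases}
\]
For every $\epsilon>0$ with $v_0+\epsilon<v_1$, it is NP-hard to distinguish $\OPT\ge v_1$ from $\OPT\le v_0+\epsilon$ on instances with $U^c_n=U$ and $\alpha_n=0$.
\end{proposition}

For concave rewards, Jensen's inequality shows that a solution gains nothing by concentrating its facilities on a subset of the customers. This argument is unavailable here, and the reduction uses two devices in its place. Locations represent long tuples of Label Cover vertices, so moderate concentration averages out. Customers are drawn at many widely separated scales, so heavy concentration can help at only a few of them.

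\section{Conclusion}\label{sec:concl}

We have extended the $(1-1/e)$ guarantee for the ME-MCP beyond concave demand. For instances with floor $r$, the approximation threshold is $\min\{r,1-(2-r)/e\}$. For an individual continuous nondecreasing $g$, it lies between $\sigma(g)/(1+\sigma(g))$ and $\sigma(g)$.

These are worst-case results. The exponent in the running time depends on $\epsilon$, and we make no claim about practical speed. It remains open to find the exact threshold of each individual $g$, and to determine how the threshold improves when $\alpha_n/q_n$ is bounded away from zero.

\appendix
\begin{center}{\Huge Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lm:key}}

\begin{proof}
Rescale so that $\tau=1$. On the finitely many values of $X$ and $Y$, the function $h$ agrees with a nonnegative combination of functions $\min\{s/a,1\}$ with $a>0$. The claim is linear in $h$, so we assume that
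\[
h(s)=\min\{s/a,1\}.
\]

\emph{Step 1: a certificate.} For $\bx\in[0,1]^m$, let $\bx^{-i}$ be $\bx$ with coordinate $i$ set to zero. Suppose that $v:[0,1]\to[0,\infty)$, $\eta:[0,1]^m\to[0,1]$ and $\Phi:[0,\infty)\to\mathbb R$ satisfy $\eta(\bx)\le\eta(\bx^{-i})$ for all $\bx$ and $i$, and
\begin{equation}\label{eq:cert}
\sum_iv(x_i)\,\eta(\bx^{-i})\le\Phi(s)-1+\eta(\bx),\qquad\text{where } s=\sum_ix_i.
\end{equation}
Assume that $\bX\in[0,1]^m$, and put $\mu=\sum_i\E v(X_i)$. Since $X_i$ and $\bX^{-i}$ are independent, the left side of \eqref{eq:cert} has expectation at least $\mu\,\E\eta(\bX)$. Hence
\begin{equation}\label{eq:concl}
\E\Phi(X)\ge1-(1-\mu)\E\eta(\bX)\ge\min\{1,\mu\}\ge\E\min\Big\{1,\sum_iv(Y_i)\Big\}.
\end{equation}

We will build two certificates from the function
\[
\psi(s)=\sum_{j\ge0}\frac1{s(s+1)\cdots(s+j)},\qquad s>0.
\]
It is decreasing, with $s\psi(s)=1+\psi(s+1)$ and $\psi(2)=e-2$. Let $\chi(s)=1$ on $[0,2]$ and $\chi(s)=c\psi(s)$ for $s\ge2$. Then $\chi$ is nonincreasing, takes values in $[0,1]$, and is at most $c\psi$. Therefore
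\begin{equation}\label{eq:chi}
s\chi(s)\le c+\chi(s+1)\qquad\text{for }s\ge1.
\end{equation}

\emph{Step 2: the first certificate.} We claim that
\begin{equation}\label{eq:first}
\E\big[\min\{X,1\}+c\ind{X\ge1}\big]\ge\E\min\{Y,1\}.
\end{equation}
Replacing $\bY$ by $\bY/\max\{1,Y\}$ leaves the right side unchanged. It makes each $X_i$ stochastically smaller, so it cannot increase the left side. We may thus assume that $Y\le1$.

Take $v(x)=x$, $\eta(\bx)=\chi(s+1)$ and $\Phi(s)=\min\{s,1\}+c\ind{s\ge1}$. Because $x_i\le1$, we have $\eta(\bx)\le\eta(\bx^{-i})\le\chi(s)$. So the left side of \eqref{eq:cert} is at most $s\chi(s)$. The right side equals $s$ if $s<1$, and $c+\chi(s+1)$ if $s\ge1$. Thus \eqref{eq:cert} follows from \eqref{eq:chi}, and \eqref{eq:concl} gives \eqref{eq:first}.

\emph{Step 3: the case $a\ge1/2$.} If $a>1$, apply \eqref{eq:first} to $\bY/a$. This gives $\E[h(X)+c\ind{X\ge a}]\ge\E h(Y)$. The lemma follows because $\ind{X\ge a}\le h(X)\ind{X\ge1}$.

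If $a\le1$, the lemma reads
\begin{equation}\label{eq:goal}
2\,\E\big[h(X)+c\ind{X\ge1}\big]\ge\E\big[h(Y)+\ind{Y\ge1}\big].
\end{equation}
For $1/2\le a\le1$, we have $h(s)\ge\min\{s,1\}$ and $2\min\{s,1\}\ge h(s)+\ind{s\ge1}$. So \eqref{eq:first} implies \eqref{eq:goal}.

\emph{Step 4: the second certificate.} Now let $a<1/2$. The replacement in Step 2 also allows us to assume that $Y\le1$ when proving \eqref{eq:goal}. Define
\[
u(s)=h(s)-\min\{s,1\}=\begin{cases}(1/a-1)s&\text{if }s\le a,\\(1-s)_+&\text{if }s\ge a,\end{cases}
\]
and take
\[
v(x)=u(x)+1-h(1-x),\qquad\Phi(s)=h(s)+u(s)+c\ind{s\ge1}.
\]
Call a coordinate $x_i$ \emph{large} if $x_i>1-a$, and \emph{small} otherwise. A small coordinate has $v(x_i)=u(x_i)$. For a large coordinate, put $b_i=1-x_i<a$. Then $v(x_i)=1-b_i/a+b_i\le1$.

Let $k$ be the number of large coordinates and $z$ the sum of the small ones. Let $t$ be the maximum of $z$ and all the $b_i$. Define
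\[
\gamma=1-h(t),\qquad\eta(\bx)=\chi(k+1)\,\gamma.
\]
Setting a coordinate to zero increases neither $k$ nor $t$, so $\eta(\bx)\le\eta(\bx^{-i})$.

We first bound the contribution of the small coordinates to \eqref{eq:cert}:
\begin{equation}\label{eq:small}
\sum_{i\text{ small}}v(x_i)\eta(\bx^{-i})\le\sum_{i\text{ small}}u(x_i)\big(1-h(z-x_i)\big)\le u(z).
\end{equation}
The first inequality follows from the definition of $\eta$. For the second there are three possibilities.
\begin{itemize}
\item If $z\le a$, then $\sum_{i\text{ small}}u(x_i)=u(z)$, which suffices.
\item If $z>a$ and some small $x_i$ is at least $a$, all other terms vanish. Since $1-x_i\ge a$, the remaining term satisfies
\[
(1-x_i)\Big(1-\frac{z-x_i}{a}\Big)_+\le(1-z)_+=u(z).
\]
\item If $z>a$ and all small coordinates are below $a$, then $\sum_{i\text{ small}}(a-z+x_i)_+\le(2a-z)_+$. This is clear if at most one term is positive. If $j\ge2$ terms are positive, their sum is at most $z-j(z-a)\le2a-z$. Using $u\le1-a$ and then $1-a\ge a$, we bound the middle expression of \eqref{eq:small} by
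\[
(1-a)\Big(1-\frac{z-a}{a}\Big)_+\le(1-z)_+=u(z).
\]
\end{itemize}

We can now verify \eqref{eq:cert}. The following cases are exhaustive, because $k\ge2$ implies $s>1$.
\begin{itemize}
\item \textbf{Case 1: $k=0$.} Here $s=z$ and $\eta(\bx)=1-h(z)$. The right side of \eqref{eq:cert} is at least $u(z)$, so \eqref{eq:small} suffices.

\item \textbf{Case 2: $k=1$ and $s<1$.} Write the large coordinate as $1-b$. Then $z<b<a$, and the left side of \eqref{eq:cert} equals
\[
\Big(1-\frac ba+b\Big)\Big(1-\frac za\Big)+\Big(\frac za-z\Big)\Big(1-\frac ba\Big)=(b-z)+\Big(1-\frac ba\Big).
\]
This is $u(s)+\eta(\bx)$, which equals the right side because $h(s)=1$.

\item \textbf{Case 3: $k\ge1$ and $s\ge1$.} We claim that the left side is at most $k\chi(k)\gamma+h(t)$.

If $t=z$, each large coordinate contributes at most $\chi(k)\gamma$. The small coordinates contribute at most $u(z)\le h(t)$.

Otherwise $t=b_i$ for some large $i$, and $z<t<a$. Coordinate $i$ has $v(x_i)=\gamma+t$, so it contributes at most $\chi(k)\gamma+t$. Every other large coordinate contributes at most $\chi(k)\gamma$. The small coordinates contribute at most $u(z)\le u(t)=h(t)-t$. This proves the claim.

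By \eqref{eq:chi} and $c>1$,
\[
k\chi(k)\gamma+h(t)\le\big(c+\chi(k+1)\big)\gamma+(1-\gamma)\le c+\eta(\bx).
\]
The last expression is the right side of \eqref{eq:cert}.
\end{itemize}

\emph{Step 5: adding the certificates.} Add \eqref{eq:first} to the inequality \eqref{eq:concl} for the second certificate. Since $h(s)+u(s)+\min\{s,1\}=2h(s)$, we obtain
\begin{equation}\label{eq:sum}
2\,\E\big[h(X)+c\ind{X\ge1}\big]\ge\E\Big[Y+\min\Big\{1,\sum_iv(Y_i)\Big\}\Big].
\end{equation}
On $[0,1]$, the function $u$ is concave with $u(0)=0$, so it is subadditive. Also $v\ge u$. If $Y<1$, the expression inside the right-hand expectation is therefore at least $Y+u(Y)=h(Y)$.

If $Y=1$, let $y$ be the largest coordinate of $\bY$. When $y\ge a$, we have $\sum_iv(Y_i)\ge v(y)+u(1-y)=1$. When $y<a$, we have $\sum_iv(Y_i)=1/a-1>1$. The expression equals $2$ in both cases. Hence \eqref{eq:sum} implies \eqref{eq:goal}.
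\end{proof}

\subsection{Proof of Proposition \ref{prop:gap}}

\begin{proof}
For \emph{(i)}, we first recall the standard bound
\begin{equation}\label{eq:classic}
\E h(X)\ge(1-1/e)\,\E h(Y).
\end{equation}
It suffices to check it for $h(s)=\min\{s/a,1\}$. In that case $1-h(X)\le\prod_i(1-h(X_i))$, so
\[
1-\E h(X)\le e^{-\sum_i\E h(Y_i)}\le e^{-\E h(Y)}\le1-(1-1/e)\,\E h(Y).
\]

On the finitely many positive values of $X$ and $Y$, the function $G$ is a convex combination of steps $r+(1-r)\ind{s\ge\tau}$ with $\tau>0$. By linearity, we may assume that $G$ is one such step. Put
\[
A=\E h(X),\quad B=\E[h(X)\ind{X\ge\tau}],\quad P=\E[h(Y)\ind{Y\ge\tau}],\quad Q=\E[h(Y)\ind{Y<\tau}].
\]
Then $\E\varphi(X)=rA+(1-r)B$ and $\E\varphi(Y)=P+rQ$. Note that $r^*=1/(1+c)<1/2$.

If $r\le r^*$, then $1-r\ge rc$. Lemma~\ref{lm:key} gives
\[
\E\varphi(X)\ge r(A+cB)\ge r(P+Q/2)\ge r(P+rQ).
\]

If $r\ge r^*$, put $\theta=(1-r)/c\le r$. Then $\E\varphi(X)=\theta(A+cB)+(r-\theta)A$. By Lemma~\ref{lm:key} and \eqref{eq:classic},
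\[
\E\varphi(X)\ge\big[\theta+(r-\theta)(1-1/e)\big]P+\big[\theta/2+(r-\theta)(1-1/e)\big]Q.
\]
The coefficient of $P$ equals $1-(2-r)/e=\rho(r)$. It remains to show that the coefficient of $Q$ is at least $r\rho(r)$. This coefficient is affine in $r$, while $r\rho(r)$ is convex on $[r^*,1]$, so it suffices to check the endpoints. At $r^*$ the inequality is $r^*/2\ge(r^*)^2$. At $1$ both sides equal $1-1/e$.

For \emph{(ii)}, take $\bX$ independent of $\bY$, and let $X^{(i)}=X-X_i+Y_i$. The pair $(Y_i,X^{(i)})$ has the same distribution as $(X_i,X)$. Thus
\[
W=\sum_{i:\,Y_i>0}Y_i\,\frac{\varphi(X^{(i)})}{X^{(i)}}
\]
satisfies $\E W=\E\varphi(X)$. It suffices to prove that $\sigma\varphi(X)+W\ge\sigma\varphi(Y)$ for every outcome.

This is clear if $X\ge Y$. Otherwise, let $t=X/Y<1$ and consider $i$ with $Y_i>0$. If $X^{(i)}\le Y$, then $\varphi(X^{(i)})/X^{(i)}\ge\sigma\varphi(Y)/Y$. If $X^{(i)}>Y$, the same quotient is at least $\varphi(Y)/(X+Y)$. Hence
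\[
W\ge\varphi(Y)\min\Big\{\sigma,\frac1{1+t}\Big\}.
\]
We are done if the minimum is $\sigma$. Otherwise, we use $\varphi(X)\ge\sigma t\,\varphi(Y)$ and
\[
\sigma^2t+\frac1{1+t}=\sigma^2(1+t)+\frac1{1+t}-\sigma^2\ge2\sigma-\sigma^2\ge\sigma.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lm:lp}}

\begin{proof}
We use approximate separation in the dual, as in \citet{carr2002}. Let $\beta\le\delta/4$ be a positive rational, and put $\kappa=(1+\beta)/(1-\beta)<2$. Replace each coefficient $f_n(V_n(T))$ by a computable rational $a_{nT}$ between $(1-\beta)f_n(V_n(T))$ and $f_n(V_n(T))$. The resulting program has optimal value $L\ge(1-\beta)\OPT$. Its dual minimizes $\sum_ny_n+C\theta$ over $y,p,\theta\ge0$, subject to
\[
\sum_np_{ni}\le\theta\quad\forall i,\qquad y_n+p_n(T)\ge a_{nT}\quad\forall n,T,
\]
where $p_n(T)=\sum_{i\in T}p_{ni}$.

Given prices $p_n\ge0$, we can list polynomially many sets so that every $T$ has a listed $T'$ with
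\[
V_n(T')\ge V_n(T),\qquad p_n(T')\le(1+\beta)p_n(T).
\]
First list the set of all locations with price zero. Then, for each positive price $\bar p$, discard the locations with larger prices and round the other prices up to multiples of $\beta\bar p/m$. The knapsack dynamic program finds a set of maximum attraction for each of the $O(m^2/\beta)$ rounded totals. List these sets too. Choosing $\bar p$ as the largest price in $T$ proves the stated property.

For a number $B$, run the ellipsoid method on the dual with the added constraint that its objective is at most $B$. Among the constraints indexed by sets, check only the listed ones. If a point passes all checks, stop. In that case, monotonicity of $f_n$ gives, for all $n$ and $T$,
\[
y_n+(1+\beta)p_n(T)\ge a_{nT'}\ge(1-\beta)a_{nT}.
\]
The point multiplied by $\kappa$ is then dual feasible, so $L\le\kappa B$.

Consequently, if $\kappa B<L$, every query produces a violated constraint. The ellipsoid method then finds in polynomial time an infeasible subsystem of polynomial size \citep{gls1988}. By duality, the primal restricted to the corresponding columns has value greater than $B$, and we solve it directly.

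Let $a=\max_na_{n,[m]}$. If $a=0$, the lemma is trivial. Otherwise $a/m\le L\le2Na$. Try all $B=(1+\beta)^ja/(4m)$ with $j\ge0$ and $B\le2Na$, and keep the best primal solution. The largest such $B$ with $\kappa B<L$ gives value at least
\[
\frac{L}{\kappa(1+\beta)}\ge\Big(\frac{1-\beta}{1+\beta}\Big)^2\OPT\ge(1-\delta)\OPT.
\]
Restoring the true coefficients cannot decrease this value. Replacing each $x_i$ by $\min\{x_i,1\}$ preserves feasibility.
\end{proof}

\subsection{Proof of Theorems \ref{th:main}(i) and \ref{th:fixed}(i)}

\begin{proof}
Let $(\rho,\sigma)=(\rho(r),r)$ for Theorem~\ref{th:main}. For Theorem~\ref{th:fixed}, let $\sigma=\sigma(g)$ and $\rho=\sigma/(1+\sigma)$. We may assume that $\rho>\epsilon$, so $\sigma\ge\delta$. Step 1 satisfies the guarantee, so assume that $C\ge4/\delta^4$.

In both settings,
\begin{equation}\label{eq:star}
D_n(s)/s\ge\sigma D_n(s')/s'\qquad\text{for }0<s\le s'.
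\end{equation}
In the first, this holds because $h_n(s)/s$ is nonincreasing. In the second, it holds because $D_n(s)/s=q_ne^{-t}g(t)$ at $t=\log(U^c_n+s)$. The logarithmic part of $f_n$ is concave and vanishes at zero, so \eqref{eq:star} also holds for $f_n$.

Fix $n$. Choose a set $T$ with probability $(1-\delta)\lambda_{nT}$, and give the remaining probability to $\emptyset$. Put $Y_i=V_{ni}\ind{i\in T}$. For the set $S$ sampled in Step 3, $V_n(S)$ stochastically dominates the corresponding independent sum $X$. Apply Proposition~\ref{prop:gap} to $D_n$, and apply \eqref{eq:classic} to the logarithmic part. Since $\rho\le1-1/e$, summing over $n$ gives
\[
\E f(S)\ge\rho(1-\delta)^2\OPT\ge(\rho-2\delta)\OPT.
\]

It remains to bound the loss when $|S|>C$. Split such an $S$ into at most $2|S|/C$ nonempty feasible sets $S_j$. Inequality \eqref{eq:star} for $f_n$ gives
\[
f(S)\le\frac1\sigma\sum_jf(S_j)\le\frac{2|S|}{\sigma C}\,\OPT.
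\]
The size $|S|$ has mean $\mu\le(1-\delta)C$ and variance at most $C$. When $|S|>C$, we have $|S|-\mu>\delta C$, so
\[
\E\big[|S|\ind{|S|>C}\big]\le\mu\,\frac{C}{(\delta C)^2}+\frac{C}{\delta C}\le\frac2{\delta^2}.
\]
The expected loss is at most $4\OPT/(\sigma\delta^2C)\le\delta\,\OPT$. The algorithm therefore has ratio at least $\rho-3\delta\ge\rho-\epsilon$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}

\begin{proof}
A Label Cover instance consists of a bipartite graph $(A,B,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_{ab}:\Sigma\to\Sigma$ for each edge. A labeling $L$ satisfies $(a,b)$ if $\pi_{ab}(L(a))=L(b)$. We use the following standard consequence of the PCP and parallel repetition theorems \citep{arora1998,raz1998,feige1998}. For each $\gamma>0$, there is a fixed $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\gamma$ of the edges. This holds even if all vertices of $A$ have the same degree.

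\emph{Construction.} Let $\delta$ be the reciprocal of a large integer. Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over instances and solutions. Put
\[
M=\delta^{-2},\qquad k_p=\delta^{-2p}\ \ (p\in[M]),\qquad d=k_M,\qquad\gamma=\delta/d^4.
\]
The locations are the pairs $(u,\lambda)\in A^d\times\Sigma^d$, and $C=|A|^d$. There is one customer type for each outcome of the following experiment, and $q_n$ is the probability of that outcome.
\begin{enumerate}
\item Independently choose $k$ uniformly from $\{k_1,\ldots,k_M\}$, an index $j$ uniformly from $[d]$, and the endpoint $b\in B$ of a uniformly random edge.
\item Independently draw $u^1,\ldots,u^k\in A^d$. In each tuple, coordinate $j$ is a uniformly random neighbor of $b$, and the other coordinates are independent and uniform in $A$.
\item For each $\ell\in\Sigma$, independently draw a copy $Z_\ell$ of $Z$ and a uniform index $I_\ell\in[k]$.
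\end{enumerate}
For $u\in\{u^1,\ldots,u^k\}$, call $\ell=\pi_{u_jb}(\lambda_j)$ the \emph{projection} of $(u,\lambda)$. The attraction of a location $(u,\lambda)$ for this customer is
\[
\frac{s_0-\E Z}{2m}+\sum_{i:\,u^i=u}\Big(\frac{Z_\ell}{k}+w\ind{I_\ell=i}\Big).
\]
All attractions are positive, and the instance has polynomial size for fixed $\delta$. The gain of a solution is the expectation of $\varphi$ at the customer's total attraction. Given $k$ and $j$, each $u^i$ is uniform on $A^d$.

\emph{Satisfiable instances.} Let $L$ satisfy all edges. For every $u$, open $(u,(L(u_1),\ldots,L(u_d)))$. The open locations at $u^1,\ldots,u^k$ all have projection $L(b)$. The total attraction is at least $Z_{L(b)}+w$, so $\OPT\ge v_1$.

\emph{Instances of value at most $\gamma$.} Fix a feasible solution. Let $\nu(u)$ be the number of open locations with first component $u$. For uniform $u$, we have $\E\nu(u)\le1$. Given $k$, call $u$ \emph{light} if $\nu(u)\le\delta k$, and put $\nu'(u)=\nu(u)\ind{u\text{ is light}}$. We exclude three events.

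(a) \emph{Some $u^i$ is not light.} Let $\omega_p=\E[\nu\ind{\delta k_p<\nu\le k_p/\delta}]$. These intervals are disjoint, so $\sum_p\omega_p\le1$. Given $k=k_p$, the event has probability at most
\[
k_p\Pr(\nu>k_p/\delta)+k_p\Pr(\delta k_p<\nu\le k_p/\delta)\le\delta+\omega_p/\delta.
\]
Averaging over $p$ gives at most $\delta+1/(M\delta)=2\delta$.

(b) \emph{The average $\frac1k\sum_i\nu'(u^i)$ exceeds $1+\delta^{1/3}$.} Fix $k$. The average has mean at most $1$, and $\E[(\nu')^2]\le\delta k$. Given $(j,b)$, the tuples are independent, so the expected conditional variance is at most $\delta$. The variance of the conditional mean is at most
\[
\frac1d\sum_{j\in[d]}\Var\big(\E[\nu'(u)\mid u_j]\big)\le\frac{\Var\nu'}{d}\le\delta.
\]
Here the first bound follows from Jensen's inequality, because given $j$ and $u_j$ the tuple is independent of $b$. The next follows from orthogonality of the centered conditional expectations on different coordinates. By Chebyshev's inequality, the event has probability at most $2\delta^{1/3}$.

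(c) \emph{For some $i\ne i'$, the tuples $u^i$ and $u^{i'}$ are light and have open locations with equal projections.} Fix $k,j,i,i'$, and define a random labeling as follows. For $a\in A$, draw a uniform $u$ with $u_j=a$, choose a uniformly random open location $(u,\lambda)$, and give $a$ the label $\lambda_j$. For $b\in B$, independently draw a tuple as in item 2, choose a uniformly random open location at it, and give $b$ its projection. If there is no open location to choose, use an arbitrary label.

For a uniformly random edge, the two tuples have the same joint law as $(u^i,u^{i'})$. A light tuple has at most $k$ open locations. The expected fraction of satisfied edges is therefore at least $k^{-2}$ times the probability that (c) occurs for this pair. So that probability is at most $k^2\gamma$. A union bound over pairs gives $k^4\gamma\le\delta$.

Now fix an outcome of items 1 and 2 outside these three events. Let $\mu_\ell$ count the pairs $(i,\lambda)$ for which $(u^i,\lambda)$ is open and has projection $\ell$. All pairs counted by $\mu_\ell$ have the same $i$. Hence $\mu_\ell\le\delta k$ and $\sum_\ell\mu_\ell\le(1+\delta^{1/3})k$. The total attraction is at most
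\[
\frac{s_0-\E Z}{2}+\frac1k\sum_\ell\mu_\ell Z_\ell+w\Pi,\qquad\Pi=\sum_\ell\mu_\ell\xi_\ell,
\]
where the $\xi_\ell$ are independent Bernoulli variables with mean $1/k$. The middle term has mean at most $(1+\delta^{1/3})\E Z$ and variance at most $2\delta\Var Z$. With probability $1-o(1)$, the attraction is thus at most $s_0+w\Pi$. Since $0\le\varphi\le1$, the conditional gain is at most
\[
\E\varphi(s_0+w\Pi)+o(1).
\]
For $w=0$, this is $v_0+o(1)$.

For $w>0$, put $\theta=\varphi(s_0+w)$. Let $xk$ be the number of labels with $\mu_\ell=1$, so $0\le x\le1+\delta^{1/3}$. At most $(1+\delta^{1/3}+x)k/2$ labels have $\mu_\ell\ge1$. Since $k\ge\delta^{-2}$,
\[
\Pr(\Pi=0)\ge e^{-(1+x)/2}-o(1),\qquad\Pr(\Pi=1)\ge x\Pr(\Pi=0).
\]
It follows that
\begin{align*}
\E\varphi(s_0+w\Pi)&\le\varphi(s_0)+1-\Pr(\Pi=0)-(1-\theta)\Pr(\Pi=1)\\
&\le\varphi(s_0)+1-e^{-(1+x)/2}\big(1+(1-\theta)x\big)+o(1).
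\end{align*}
The subtracted function is log-concave in $x$, so its minimum is at an endpoint. The endpoint values are $e^{-1/2}$ and $(2-\theta)/e+o(1)$. The conditional gain is again at most $v_0+o(1)$.

The three excluded events contribute $o(1)$ to the gain. Taking $\delta$ small enough gives $\OPT\le v_0+\epsilon$.
\end{proof}

\subsection{Proof of Theorems \ref{th:main}(ii), \ref{th:fixed}(ii) and \ref{th:fixed}(iii)}

\begin{proof}
Write $G(z)=g(\log z)$. By Proposition~\ref{prop:hard}, it suffices in each case to choose parameters for which $v_1>0$ and $v_0/v_1$ is below both $1$ and the stated ratio.

\emph{Theorem~\ref{th:fixed}(ii).} Take rationals $e^{t_0}\le z<z'$ with $G(z')>0$. Set $U=z$ and $w=0$. Let $Z=z'-z$ with a small rational probability $p$, and $Z=0$ otherwise. Set $s_0=(1+p)p(z'-z)$. Then
\[
v_1=p(z'-z)\frac{G(z')}{z'},\qquad v_0=s_0\,\frac{G(z+s_0)}{z+s_0},
\]
and hence
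\begin{equation}\label{eq:rare}
\lim_{p\to0}\frac{v_0}{v_1}=\frac{G(z)/z}{G(z')/z'}.
\end{equation}
By continuity, we can choose $z$ and $z'$ so that this limit is arbitrarily close to $\sigma(g)$.

\emph{Theorem~\ref{th:main}(ii) for $r\le r^*$.} Take $G(z)=1-(1-r)z^{-\beta}$ with a positive integer $\beta$, and use the same construction with $z=1$. The limit in \eqref{eq:rare} is $rz'/G(z')$. It is arbitrarily close to $r$ if we first take $z'$ close to $1$ and then take $\beta$ large.

\emph{Theorem~\ref{th:main}(ii) for $r>r^*$.} Let $H$ be a large integer, $U=1$ and $w=H$. Let $Z=1/H$ with probability $1-1/H$, and $Z=0$ otherwise. Put $s_0=1/H-1/(2H^2)>\E Z$. Define $G=r$ on $[1,1+H+s_0]$ and $G=1$ on $[1+H+1/H,\infty)$, with linear interpolation in between. Then
\[
v_1\ge\Big(1-\frac1H\Big)\frac{H}{H+1},\qquad v_0\le\frac1H+\max\Big\{1-e^{-1/2},\ 1-\frac{2-r}{e}\Big\}.
\]
The maximum equals $\rho(r)$, because $\rho(r)>r^*>0.41>1-e^{-1/2}$. Letting $H$ grow proves the claim.

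\emph{Theorem~\ref{th:fixed}(iii).} Let $H\ge3$ be an integer, $U=1$ and $w=0$. Let $Z=H^4$ with probability $H^{-2}$, and $Z=H$ otherwise. Put
\[
s_0=H^2+2H>\E Z,\qquad K=1+s_0,\qquad a=\frac{\sigma K}{1+H^4}.
\]
Define $G=a$ on $[1,K]$. On $[K,2K]$, let $G(z)/z$ vary linearly from $a/K$ to $a/(\sigma K)$. For $z\ge2K$, let $G(z)=\min\{1,az/(\sigma K)\}$. Since $2K\le1+H^4$, this function is continuous and nondecreasing, and $\sigma(g)=\sigma$. We have $v_0\le a$ and
\[
\frac{v_1}{a}=\frac{H^2}{\sigma K}+\Big(1-\frac1{H^2}\Big)\frac{H}{H+1}.
\]
As $H\to\infty$, the right side tends to $1/\sigma+1$. Thus $\limsup v_0/v_1\le\sigma/(1+\sigma)$.
\end{proof}

\end{document}
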